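\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Base}{\mathrm{Base}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Replicability in Online Learning\\ with Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
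\maketitle

\begin{abstract}
Ahmadi, Bhandari and Blum call an online algorithm adversarially $\rho$-replicable if two runs that share their random bits, but see independent samples from the same time-varying distributions, play identical action sequences with probability at least $1-\rho$. We determine what this requirement costs in \emph{every} online learning problem with finitely many actions, under any form of feedback.

The cost is governed by the ordinary minimax regret $V$ of the problem. Up to powers of $\log T$ and constants depending on the problem, the best expected regret of a $\rho$-replicable algorithm is
\[
\frac{T^{3/4}}{\sqrt\rho}\;\max_{\rho^6T\le m\le\rho^2T}\frac{V(m)}{m^{3/4}} .
\]
The best high-probability regret is given by the same formula with $1\le m\le\rho^2T$. The upper and the lower bounds both hold problem by problem.

For fixed $\rho$, replicability therefore never changes the exponent of the expected regret, while for high-probability regret it turns an exponent $\alpha$ into $\max\{\alpha,3/4\}$. In particular the ``easy'' and ``hard'' classes of finite partial monitoring merge: with high probability, a replicable learner that must pay for each observation attains the same rate as one with full information.
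\end{abstract}

\section{Introduction}

A sequential experiment is easier to trust if a second team, collecting its own data under the same conditions, would have made the same decisions. Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS} formalized this for algorithms: two executions with common random bits and independent samples should return the same output.

Ahmadi, Bhandari and Blum~\cite{ABB} carried the definition over to changing environments. An oblivious adversary fixes distributions $D_1,\dots,D_T$, and the input of round $t$ is drawn from $D_t$. The learner is \emph{adversarially $\rho$-replicable} if, for all such choices, the actions $a_t$ and $a_t'$ of two runs with common randomness satisfy
\[
\Pr[\,a_t=a_t'\text{ for all }t\,]\ge1-\rho .
\]
For the experts problem and for online linear optimization they obtain regret $\widetilde O(T^{5/6}\rho^{-1/3})$. They also give a general conversion for these two settings, which turns regret $\sqrt T$ into $\widetilde O(T^{7/8}\rho^{-1/4})$, and they prove a lower bound of $\Omega(\sqrt T/\rho)$. All of these results assume full information. They ask for the right rate, and they propose partial information as the next case to study.

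With partial information, a new difficulty appears. Two runs can agree on a decision only if their measurements are much more accurate than the decision itself requires. Now those measurements must be bought with regret, and the decision to buy them is an action that must also replicate. One would expect the price of replicability to grow as the feedback becomes poorer, and to depend on its details. We show that a single formula gives the price for all feedback structures.

\subsection{Our Contributions}

\subsubsection{A Formula for the Price of Replicability}

We work with general partial monitoring games. There are finitely many actions, while the outcomes and the feedback are arbitrary. Let $V(m)$ be the minimax regret of the game over $m$ rounds without any replicability requirement.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Fix any game with finitely many actions and let $T^{-1/2}\le\rho\le1/100$. Up to logarithmic factors, the minimax regret of adversarially $\rho$-replicable algorithms is
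\[
\frac{T^{3/4}}{\sqrt\rho}\max_{\rho^6T\le m\le\rho^2T}\frac{V(m)}{m^{3/4}}\ \text{ in expectation},\qquad
\frac{T^{3/4}}{\sqrt\rho}\max_{1\le m\le\rho^2T}\frac{V(m)}{m^{3/4}}\ \text{ with high probability}.
\]
\end{theorem}

With finitely many outcomes and deterministic feedback, $V(T)$ is $0$, $\widetilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$~\cite{BFPRS,LS}. The two middle classes are called easy and hard. With infinitely many outcomes, every exponent in $[1/2,1]$ occurs~\cite{Lat}. Table~\ref{tab} evaluates the formula in these cases.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Game & $V(T)$ & Replicable, expected & Replicable, high probability\\
\midrule
easy (experts, bandits) & $T^{1/2}$ & $\min\{T^{1/2}/\rho^{2},\,T^{3/4}/\sqrt\rho\}$ & $T^{3/4}/\sqrt\rho$\\
hard (paid observations) & $T^{2/3}$ & $\min\{T^{2/3}/\rho,\,T^{3/4}/\sqrt\rho\}$ & $T^{3/4}/\sqrt\rho$\\
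any game, $\frac12\le\alpha\le\frac34$ & $T^{\alpha}$ & $\min\{T^{\alpha}/\rho^{5-6\alpha},\,T^{3/4}/\sqrt\rho\}$ & $T^{3/4}/\sqrt\rho$\\
any game, $\frac34\le\alpha\le1$ & $T^{\alpha}$ & $T^{\alpha}/\rho^{2-2\alpha}$ & $T^{\alpha}/\rho^{2-2\alpha}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to logarithmic factors.}\label{tab}
\end{table}

We point out three consequences.
\begin{enumerate}
\item For fixed $\rho$, the replicable expected regret is $\widetilde\Theta(V(T))$ in every game.
\item With high probability, replicability imposes a floor of $T^{3/4}/\sqrt\rho$ on every nontrivial game, and every game with $V(T)=\widetilde O(T^{3/4})$ attains this floor. The four classes of finite partial monitoring become three. The same happens to the expected regret once $\rho\le T^{-1/6}$.
\item For $\alpha\ge3/4$, time-varying distributions cost no more than iid ones (Remark~\ref{rem:iid}).
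\end{enumerate}

\subsubsection{An Adversarially $\rho$-Replicable Algorithm for Arbitrary Feedback}

Let $W$ be the regret we aim for. The algorithm rests on four ideas.

\paragraph{A slow baseline.} For each pair of neighboring actions the learner follows one weighted sum of cost differences. It changes its mixed strategy slightly whenever such a sum has moved by about $W$. This reaction comes late, and each change loses a small fraction of $W$.

\paragraph{Winning the loss back.} On each dyadic time interval the learner may bet, during the second half, that the trend of the first half continues. It bets with probability proportional to the size of that trend. Summed over all scales, the expected profit telescopes to a sum of squares, which we call the \emph{energy}. The profit exceeds the losses of the baseline, and it also absorbs bias in the estimates.

\paragraph{Drawing the threshold before measuring.} A bet is placed when the trend exceeds a shared random threshold. The threshold is drawn in advance, so the learner knows how accurately it has to measure. Most thresholds are large and need few observations. This is why expensive feedback does so little harm.

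\paragraph{Spending the profit.} The energy also bounds the probability that two runs separate. Once it reaches a polylogarithmic level, the profit pays for a restart with $W$ doubled, so the energy stays small. If only expected regret matters, most bets with very small thresholds can be moved onto one event of probability $\rho/2$, on which the runs need not agree. This produces the limit $m\ge\rho^6T$.

\subsubsection{Lower Bounds in Every Game}

Every game contains a one-parameter family of distributions that is nearly hardest for $m$ rounds. We cut time into $N$ blocks and draw a fresh parameter in each. By chance, one action ends up ahead by about $\sqrt N$ blocks' worth of cost. To match it, the learner must react to the parameter within about $\sqrt N$ blocks. Each reaction risks a disagreement, and these risks add up.

\subsection{Further Related Work}

Replicable learning with partial feedback has been studied for iid inputs, beginning with multi-armed bandits~\cite{EKKKMV}. Recent work treats instance-dependent bounds~\cite{DB}, dueling feedback~\cite{DSGSB} and constraints~\cite{BGSCM}. Banihashem et al.~\cite{BBEGH} show that adaptive composition of replicable algorithms has quadratic cost. The accumulation of disagreement probabilities in our lower bound is the same phenomenon, and the one-block estimate refines the coin-problem argument of~\cite{ILPS}. Without replicability, the regret of general games has been characterized through the information ratio~\cite{Lat} and the decision-estimation coefficient~\cite{FRSS}.

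We borrow several tools. Rounding at shared random thresholds comes from~\cite{ILPS,ABB}. The neighborhood structure of a game comes from~\cite{BFPRS,LS}. Playing a stationary distribution on the neighborhood graph is the idea of Foster and Rakhlin~\cite{FR}, who build on Blum and Mansour~\cite{BM}. The duality between two-point lower bounds and linear estimators goes back to~\cite{DL,JN,PW}. Dyadic prefix sums are standard in private counting~\cite{DNPR,CSS}. Telescoping squares across dyadic scales appears in Drucker's work on prediction~\cite{Dru}, and trend-following with almost no downside appears in~\cite{KP}.

\subsection{Further Directions \& Open Questions}

Our constants depend on the game. We do not determine the best dependence on the number of actions, and we do not recover the logarithmic dependence that~\cite{ABB} obtain for experts. The power of $\log T$ in the upper bound is large and has not been optimized. It would also be interesting to find analogous formulas for swap regret, for reinforcement learning, and for the per-round notion of replicability mentioned in~\cite{ABB}.

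\section{Model}\label{sec:model}

\paragraph{Games.} A game consists of a set $\cA$ of $n$ actions, an arbitrary set of outcomes $x$, costs $\ell(a,x)\in[0,1]$, and distributions $\Phi(a,x)$ on an arbitrary set of signals. The learner knows the game and the horizon $T$. In round $t$ it chooses $a_t$, pays $\ell(a_t,x_t)$, and sees only a fresh draw from $\Phi(a_t,x_t)$. For a distribution $P$ on outcomes, $\ell(a,P)$ is the expected cost of $a$ and $P_a$ is the law of its signal.

To avoid questions of measurability, all distributions on outcomes and signals have finite support. For experts and bandits with real costs this loses nothing, since observations can be rounded to multiples of $1/T$.

\paragraph{Adversarial replicability.} Given $D_1,\dots,D_T$, run the algorithm twice with the same internal randomness. All outcomes $x_t,x_t'\sim D_t$ are independent, and each run draws its own signals. The algorithm is adversarially $\rho$-replicable if, for every $D_1,\dots,D_T$, the two action sequences coincide with probability at least $1-\rho$. It is iid $\rho$-replicable if this holds whenever $D_1=\dots=D_T$.

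\paragraph{Regret.} Let $\Reg=\sum_t\ell(a_t,x_t)-\min_a\sum_t\ell(a,x_t)$ and $y^+=\max\{y,0\}$. Define
\[
V(T)=\inf\sup\E[\Reg],\qquad V_\rho(T)=\inf\sup\E[\Reg],\qquad V^+_\rho(T)=\inf\sup\E[\Reg^+].
\]
Each supremum is over fixed sequences $x_1,\dots,x_T$. The first infimum is over all algorithms, and the other two are over adversarially $\rho$-replicable algorithms. The quantity studied in~\cite{ABB} is $V_\rho$. A regret bound $B\ge0$ that holds with probability $1-1/T$ gives $\E[\Reg^+]\le B+1$, so lower bounds on $V_\rho^+$ apply to high-probability regret.

\paragraph{Conventions.} We write $L=\lceil\log_2T\rceil$. The letters $c$ and $C$ denote positive constants that depend only on the game and may change from line to line. If one action is optimal for every outcome, all three values are $0$. We exclude this trivial case from now on.

\begin{theorem}\label{thm:main}
Fix a game and let $T^{-1/2}\le\rho\le1/100$. With maxima over positive integers $m$, put
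\[
\Psi=\frac{T^{3/4}}{\sqrt\rho}\max_{\rho^6T\le m\le\rho^2T}\frac{V(m)}{m^{3/4}},\qquad
\Psi^+=\frac{T^{3/4}}{\sqrt\rho}\max_{m\le\rho^2T}\frac{V(m)}{m^{3/4}}.
\]
Then
\[
cL^{-22}\,\Psi\le V_\rho(T)\le CL^{21}\,\Psi,\qquad cL^{-22}\,\Psi^+\le V^+_\rho(T)\le CL^{21}\,\Psi^+ .
\]
Moreover, some adversarially $\rho$-replicable algorithm has $\Reg\le CL^{21}\Psi^+$ with probability at least $1-1/T$ on every sequence.
\end{theorem}

\section{The Resolution of a Game}\label{sec:resolution}

Both bounds are proved in terms of one function $\sigma$, which we define in this section.

Let $\cL\subseteq[0,1]^{\cA}$ be the convex set of all vectors $\ell(\cdot,P)$. Fix an inclusion-minimal set $\cA_0\subseteq\cA$ that contains an optimal action for every $y\in\cL$. For distinct $a,b\in\cA_0$, let $\cN_{ab}$ be the set of actions $i$ for which some distribution $\pi_i$ on $\{a,b\}$ has the same cost as $i$ under every outcome. The ordered pair $e=(a,b)$ is an \emph{edge} if there is a point $y^e$ in the relative interior of $\cL$ whose set of optimal actions is exactly $\cN_e:=\cN_{ab}$. We write $g_e(P)=\ell(a,P)-\ell(b,P)$.

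It is enough to compare each action with its neighbors. For finite games this is known~\cite{FR,LS}, and Appendix~\ref{app:proofs} gives a proof in our setting.

\begin{lemma}\label{lem:local}
For all $a\in\cA_0$ and $y\in\cL$, we have $y_a-\min_iy_i\le C\sum_{b:\,(a,b)\text{ is an edge}}(y_a-y_b)^+$.
\end{lemma}

In particular, a nontrivial game has an edge. For two distributions let $d(\mu,\mu')=\sum_o\frac{(\mu(o)-\mu'(o))^2}{\mu(o)+\mu'(o)}$, with $0/0=0$. For an edge $e$ and $s\ge0$, put
\[
q_i=\one\{i\in\cN_e\}+s,\qquad d_{e,s}(P,P')=\sum_{i\in\cA}q_i\,d(P_i,P'_i).
\]
The weights describe what a learner near $y^e$ can afford if it may lose $s$ per round. It can play the actions of $\cN_e$ freely, and the others at rate $s$.

\begin{definition}
For real $m>0$, the \emph{resolution} $\sigma(m)$ is the supremum of all $\gamma\ge0$ such that some edge $e$ and distributions $P,P'$ satisfy $g_e(P)-g_e(P')=\gamma$ and $d_{e,\gamma}(P,P')\le1/m$.
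\end{definition}

Contracting $P$ and $P'$ toward their midpoint by a factor $\lambda\le1$ multiplies $g_e(P)-g_e(P')$ by $\lambda$ and each $d(P_i,P_i')$ by $\lambda^2$. Also, $g_e$ is not constant, by the minimality of $\cA_0$. Hence
\begin{equation}\label{eq:regular}
0<\sigma(m)\le2,\qquad \sigma(m)\le\sigma(m')\le\sqrt{m/m'}\;\sigma(m)\quad\text{for }m'\le m .
\end{equation}

Cost differences can be estimated to any accuracy above the resolution. This follows from the minimax theorem; see Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:estimator}
Let $e$ be an edge and $s\ge\sigma(m)$. There are a number $\phi_0$ and a function $\phi(i,o)$ of actions and signals, with $|\phi|\le2sm$, such that for every $P$
\[
\Big|g_e(P)-\phi_0-\sum_iq_i\,\E_{o\sim P_i}\phi(i,o)\Big|\le s,\qquad \sum_iq_i\,\E_{o\sim P_i}\phi(i,o)^2\le6s^2m .
\]
\end{lemma}

\begin{example}
Fix $\kappa\ge2$. Take two actions and outcomes $(j,\pm)$, $j\ge0$, with cost difference $\pm2^{-j}$. Either action reveals the outcome with probability $2^{-\kappa j}$ and otherwise shows a blank. The two point masses at $(j,\pm)$ give $\sigma(m)\ge cm^{-1/\kappa}$ for $m\ge1$. Splitting the outcomes at $2^{-j}=s$ and using Cauchy--Schwarz gives $\sigma(m)\le2s+\sqrt{2s^{2-\kappa}/m}$. So $\sigma(m)=\Theta(m^{-1/\kappa})$, and~\eqref{eq:ordinary} below gives $V(T)=\widetilde\Theta(T^{1-1/\kappa})$.
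\end{example}

\section{A General Framework for Replicable Learning with Arbitrary Feedback}\label{sec:upper}

For $\beta\in[0,1]$ define
\begin{equation}\label{eq:eps}
\eps_\beta=\sup\big\{\,y\,\sigma(\rho^2Ty^4):\ \beta\le y\le1,\ y>0\,\big\}.
\end{equation}

\begin{theorem}[Regret and replicability guarantees]\label{thm:upper}
Let $T^{-1/2}\le\rho\le1/2$ and $\beta\in\{0,\rho\}$. There is an adversarially $\rho$-replicable algorithm whose expected regret on every sequence is at most $CL^{21}\eps_\beta T$. For $\beta=0$ this bound holds with probability at least $1-1/T$.
\end{theorem}

Write $\eps=\eps_\beta$. By~\eqref{eq:regular}, $\eps\ge\sigma(T)\ge c/\sqrt T$. We may assume that $T$ exceeds a constant, since otherwise playing a fixed action suffices.

\subsection{The Algorithm}

\paragraph{Parameters.} Let $\delta=c_1L^{-2}$, let $\zeta$ be the largest power of two not exceeding $\delta/(24L)$, and let
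\[
\Lambda=C_2L^5,\qquad \eta=c_3L^{-12},\qquad W_0=\frac{2\eps T}{\eta\zeta^2}.
\]
We choose $c_1$ small, then $C_2$ large, then $c_3$ small. Thus $\max\{\sqrt T,8/\delta\}\le W_0\le CL^{18}\eps T$.

\paragraph{The baseline.} Time is divided into \emph{phases} $j=0,1,\dots$, and phase $j$ has scale $W=2^jW_0$. Each edge $e$ has an integer state $k_e\ge0$ and a rate $\lambda_e=(1+\delta)^{-k_e}$. The baseline $p$ is a stationary distribution on $\cA_0$ for these rates, selected by a fixed rule. That is, $\sum_bp(a)\lambda_{ab}=\sum_bp(b)\lambda_{ba}$ for every $a$, with sums over neighbors of $a$. The \emph{flow} on $e=(a,b)$ is $F_e=p(a)\lambda_e/n$. The balance equation at $b$ gives
\begin{equation}\label{eq:room}
F_e\le\min\{p(a),p(b)\}.
\end{equation}
Let $\ell_t=\ell(\cdot,D_t)$ and $z_{e,t}=F_{e,t}\,g_e(D_t)\in[-1,1]$, where a subscript $t$ denotes the value in round $t$. The balance equations also give
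\begin{equation}\label{eq:balance}
\sum_ez_{e,t}=0 .
\end{equation}

\paragraph{Segments and nodes.} Each edge divides the phase into its own \emph{segments}, and $k_e$ changes only between segments. For $0\le h\le L$, cut a segment into consecutive intervals of length $2^h$, starting at its first round. The last interval may be shorter. These intervals are the \emph{nodes of level $h$}. They form a binary tree whose root, of level $L$, is the segment. A node is \emph{complete} if $h<L$ and its length is $2^h$. The \emph{sum} of a node $I$ of edge $e$ is
\[
\Delta_I=\frac1W\sum_{t\in I}z_{e,t}.
\]

\paragraph{Probes.} A \emph{probe} measures the sum of one node $I$ of level $h<L$. It has a random threshold $U\in(0,1]$. Its \emph{class} is the power of two $u$ with $u<U\le2u$. Put
\[
\omega(y)=\max\{y,\beta\},\qquad s_u=\frac\eps u,\qquad m_u=\rho^2Tu^2\omega(u)^2,\qquad u_h=\zeta\sqrt{2^h/T}.
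\]
Taking $y=\omega(u)$ in~\eqref{eq:eps} and applying~\eqref{eq:regular} gives $\sigma(m_u)\le\frac{\omega(u)}u\cdot\frac{\eps}{\omega(u)}=s_u$. Let $q,\phi_0,\phi$ be as in Lemma~\ref{lem:estimator} for $(e,s_u,m_u)$. The probe is \emph{active} if $u\ge u_h$ and $s_u<1$.

Each round is assigned to one of $M$ slots, defined below, and each probe owns a slot while its node lasts. When the slot of an inactive probe is selected, the learner plays from $p$. When the slot of an active probe is selected, the learner plays each action $i$ with probability $F_eq_i/(2n)$ and \emph{records} $\phi(i,o)$, where $o$ is the signal. With the remaining probability it records nothing and plays from the distribution proportional to
\[
p'=p-\frac{F_e}{2n}\sum_{i\in\cN_e}\pi_i .
\]
By~\eqref{eq:room}, $p'\ge0$. The remaining probability is at most the mass of $p'$. So the expected cost of such a round is at most $\langle p,\ell_t\rangle+s_u$.

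If $I$ becomes complete, the probe forms the estimate
\[
\widehat\Delta=\frac1W\Big(\phi_0\sum_{t\in I}F_{e,t}+2nM\cdot(\text{sum of its recorded values})\Big),
\]
or $\widehat\Delta=0$ if it is inactive. It \emph{reports} the integer obtained by rounding $\widehat\Delta/U$ toward zero. The rest of the algorithm sees only the report.

\paragraph{Three kinds of probes.} Let $\mu$ be the distribution on $(0,1]$ with density $\frac{y}{(1-\beta/2)\,\omega(y)}$. For $\beta>0$, let $\mu'$ be the distribution for which $(1-\frac\beta2)\mu+\frac\beta2\mu'$ is uniform on $(0,1]$. For $\beta=0$, $\mu$ is itself uniform. Before the first round the learner tosses one coin with $\Pr[\text{heads}]=\beta/2$. Every node of level $h<L$ carries three probes:
\begin{itemize}
\item a \emph{monitor}, with $U$ uniform on $(\zeta,2\zeta]$;
\item a \emph{counter}, with $U\sim\mu$;
\item a \emph{trader}, with $U\sim\mu$ on tails and $U\sim\mu'$ on heads.
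\end{itemize}
Given the coin, all thresholds are independent. For each edge and each level $h<L$ there are four slots: one for each probe of the current node, and one \emph{betting slot}. Hence $4L\le M\le4n^2L$.

\begin{algo}\label{alg}
Each phase starts with $K=0$, all $k_e=0$, and a new segment for every edge. In each round do the following.
\begin{enumerate}
\item Select a slot uniformly at random. In the slot of a probe, play as described above. In the betting slot of edge $e=(a,b)$ and level $h$, play from
\[
p+w_h\,x\,F_e\,(\one_b-\one_a),\qquad w_h=1-h/L .
\]
If the current node of level $h$ is a right child, $x$ is the sign of the trader's report on its left sibling. Otherwise $x=0$.
\item All probes whose nodes have just become complete report. Each counter with a nonzero report adds $\omega(U)$ to $K$. If $t=T$, stop. If $K\ge\Lambda$, start the next phase and skip step 3.
\item For each edge, write the elapsed part of its segment as a union of at most $L$ complete nodes, following the binary expansion of its length. Let $\widehat Z$ be the sum of $U\times(\text{report})$ over their monitors.
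\begin{itemize}
\item If $\widehat Z\ge\frac14$, the segment ends \emph{upward} and $k_e\leftarrow\max\{k_e-1,0\}$.
\item If $\widehat Z\le-\frac{1+4\delta}4$, the segment ends \emph{downward} and $k_e\leftarrow k_e+1$.
\end{itemize}
\end{enumerate}
\end{algo}

By~\eqref{eq:room}, the betting slot plays from a valid distribution. All random choices of the learner come from its internal randomness.

\paragraph{What depends on what.} For the analysis, draw in advance the slot of each round, the random number used to select its action, the signal that each action would produce, and a threshold for each triple (phase, slot, starting round). The following facts can be read off from the algorithm.
\begin{itemize}
\item[(D1)] The actions are a function of the internal randomness and the earlier reports.
\item[(D2)] Until a probe reports, its threshold affects only its own slot, and only through its class.
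\item[(D3)] Within a phase, the baseline and the segments depend only on the monitors. Counters affect only the time at which the phase ends. Traders affect none of these.
\end{itemize}

The \emph{energy} of a phase is $Q=\sum_I\Delta_I^2$, summed over all its nodes on all edges. Let $Q^\circ\le Q$ be the part that comes from complete nodes. An edge has at most $T/2^h$ complete nodes of level $h$, so
\begin{equation}\label{eq:floor}
\sum_{I\text{ complete}}u_{h(I)}^2\le n^2L\zeta^2\le1 ,
\end{equation}
where $h(I)$ is the level of $I$.

\subsection{Accuracy of the Probes}

For an active probe, let $\overline\Delta$ be obtained from $\widehat\Delta$ by replacing the contribution of each round with its conditional expectation given the past and all thresholds. For an inactive probe let $\overline\Delta=0$. Given the node, $W$ and the $D_t$, the number $\overline\Delta$ depends only on the class and on the flows $F_{e,t}$.

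\begin{lemma}\label{lem:probe}
With probability at least $1-T^{-3}$, every probe that reports satisfies
\begin{equation}\label{eq:accurate}
|\widehat\Delta-\overline\Delta|\le\tfrac12\,\eta\rho\,u\,\omega(u).
\end{equation}
If~\eqref{eq:accurate} holds and $u\ge u_h$, then $|\widehat\Delta-\Delta_I|\le\eta u$.
\end{lemma}

\begin{proof}
Let $u\ge u_h$, so that $2^h\le Tu^2/\zeta^2$. Since $\eps T/W\le\eta\zeta^2/2$,
\begin{equation}\label{eq:bias}
s_u2^h/W\le\eta u/2 .
\end{equation}
For an active probe, Lemma~\ref{lem:estimator} gives $|\overline\Delta-\Delta_I|\le s_u2^h/W$. For an inactive probe with $u\ge u_h$ we have $s_u\ge1$, and the same inequality is trivial. This proves the second claim.

Inactive probes satisfy~\eqref{eq:accurate}. For an active one put $\nu=\eta\rho u\omega(u)$. By Lemma~\ref{lem:estimator}, a recorded value contributes at most $4nMs_um_u/W\le CL\zeta^2\nu$ in absolute value. The conditional variances sum to at most
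\[
2^h\cdot12nM\,s_u^2m_u/W^2\le CL\zeta^2\nu^2 .
\]
By Freedman's inequality, $|\widehat\Delta-\overline\Delta|\le C(L\zeta+L^2\zeta^2)\nu\le\nu/2$, except with probability $T^{-6}$. Take a union bound over the at most $MT$ pairs of a slot and a starting round.
\end{proof}

We call a probe \emph{accurate} if it satisfies~\eqref{eq:accurate} or never reports.

\subsection{The Baseline}

Let $\Base=\sum_t\langle p_t,\ell_t\rangle-\min_i\sum_t\ell_t(i)$, with sums over the rounds of one phase.

\begin{lemma}\label{lem:base}
If all monitors of a phase are accurate, then all its nodes satisfy $|\Delta_I|\le1$, and
\[
\Base\le CW(\delta Q+L/\delta).
\]
The constant does not depend on $c_1$, $C_2$ or $c_3$.
\end{lemma}

\begin{proof}
Fix an edge $e=(a,b)$, and let $Z$ be the running sum of $z_{e,t}/W$ in the current segment. Monitors have class $\zeta\ge u_h$. Hence $|\widehat Z-Z|\le L(2\zeta+\eta\zeta)\le\delta/8$. One round changes $Z$ by at most $1/W\le\delta/8$. It follows that
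\[
-\tfrac{1+5\delta}4\le Z\le\tfrac{1+\delta}4\ \text{ always},\qquad
Z\ge\tfrac{1-\delta}4\ \text{ at an upward end},\qquad
Z\le-\tfrac{1+3\delta}4\ \text{ at a downward end}.
\]
Each $\Delta_I$ is a difference of two running sums, so $|\Delta_I|\le1$.

Let $J_e$ be the number of segments that end upward or downward. There is at most one other segment. Each segment is a root node, so $\sum_eJ_e\le25Q$.

A downward end in state $k$ requires $(1+\delta)^{-k}T/W\ge1/4$. So the state never exceeds $CL/\delta$, and downward ends outnumber upward ends by at most this much. Therefore
\begin{equation}\label{eq:base1}
\sum_tz_{e,t}\ge-W(2\delta J_e+CL/\delta).
\end{equation}

Next let $R_e=\frac1n\sum_tp_t(a)g_e(D_t)$. A segment with state $k$ and final sum $Z$ contributes $W\psi_kZ$ to $R_e-\sum_tz_{e,t}$, where $\psi_k=(1+\delta)^k-1$. This is zero for $k=0$ and nonpositive for a downward segment. Match every other segment, of state $k\ge1$, with the latest segment that moved the state from $k-1$ to $k$. This matching is injective. Since $\psi_k=(1+\delta)\psi_{k-1}+\delta$, a matched pair contributes at most
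\[
\tfrac W4\big((1+\delta)\psi_k-(1+3\delta)\psi_{k-1}\big)\le\delta W .
\]
Thus $R_e\le\sum_tz_{e,t}+\delta W(J_e+1)$. Together with~\eqref{eq:base1}, this gives
\[
R_e^+\le\sum_tz_{e,t}+W(2\delta J_e+CL/\delta).
\]
Summing over edges and using~\eqref{eq:balance}, we get $\sum_eR_e^+\le CW(\delta Q+L/\delta)$.

Finally, for each $a\in\cA_0$ apply Lemma~\ref{lem:local} to the average of the vectors $\ell_t$ with weights $p_t(a)$. For every action $i$ this gives $\sum_tp_t(a)(\ell_t(a)-\ell_t(i))\le C\sum_bR_{ab}^+$. Summing over $a$ completes the proof.
\end{proof}

\subsection{The Counters and the Traders}

Define the \emph{cost} of a probe on a node $I$ to be $s_u|I|$ if it is active and $0$ otherwise. By~\eqref{eq:bias}, it is at most $W$. A monitor costs at most $\eps|I|/\zeta$. There are at most $CL$ classes $u\ge u_h$. So if a threshold has density at most $2$, the expected cost on a fixed node is at most
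\begin{equation}\label{eq:cost}
\sum_{u\ge u_h}2u\cdot\frac\eps u\,|I|\le CL\eps|I| .
\end{equation}
The nodes that carry probes have total length at most $MT$.

\begin{lemma}\label{lem:counter}
There is an event $\cG_0$ of probability at least $1-2T^{-3}$, which does not depend on the coin or on the traders' thresholds, on which the following hold.
\begin{enumerate}
\item All monitors and counters are accurate, and in each phase their total cost is at most $CLW$.
\item Every phase has $Q^\circ\le C\Lambda$, and every phase but the last has $Q^\circ\ge\Lambda/10$.
\item There are at most $L+1$ phases.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j\le L$ and condition on everything except the counters' thresholds in phase $j$. Let this phase run until round $T$, ignoring the test $K\ge\Lambda$. By (D3), its nodes and their sums are then fixed, and the true phase is an initial part of it.

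By Lemma~\ref{lem:probe}, an accurate counter on a complete node adds to $K$ an amount between
\[
K_I^-=\omega(U)\one\{2u_h<U\le|\Delta_I|/2\}\quad\text{and}\quad K_I^+=\omega(U)\one\{U\le2|\Delta_I|\}.
\]
These variables lie in $[0,1]$ and are independent across nodes. The density of $\mu$ lies between $y/\omega(y)$ and $2y/\omega(y)$. Hence $\E K_I^+\le4\Delta_I^2$, and $\E K_I^-\ge\Delta_I^2/8-2u_h^2$ whenever $|\Delta_I|\le1$.

For each $t$, apply the Chernoff bound to the sums of $K_I^-$ and of $K_I^+$ over the nodes completed by round $t$. Apply it also to the total cost of the counters, whose mean is at most $CLM\eps T\le W$ by~\eqref{eq:cost}. Let $\cG_0$ be the event that all these bounds hold for all $j\le L$, and that all monitors and counters of the true run are accurate. By (D3) it does not depend on the traders, and it has the stated probability.

On $\cG_0$, consider a phase $j\le L$. The counters cost at most $CLW$, and the monitors cost at most $M\eps T/\zeta\le W$. By Lemma~\ref{lem:base} and~\eqref{eq:floor}, at the end of the phase
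\[
Q^\circ/16-CL\le K\le8Q^\circ+CL .
\]
We always have $K\le\Lambda+M$, and $K\ge\Lambda$ if another phase follows. This proves the second claim for $j\le L$.

Phase $L$ has $W\ge T$. For it, $Q^\circ\le\sum_{I\text{ complete}}|\Delta_I|\le n^2L<\Lambda/10$, so no phase follows it.
\end{proof}

Now consider the bets. Let $(I,I')$ range over the pairs of a left child and its nonempty right sibling in one phase, and let $h$ be their level. Then $I$ is complete. Let $U$ be the threshold of its trader and $x_I$ the sign of the report. Define
\begin{align*}
\chi_I&=\one\big\{U\le2u_h\ \text{ or }\ \big||\Delta_I|-U\big|\le\eta U\big\},\\
X_I&=w_h\sgn(\Delta_I)\,\one\{U\le|\Delta_I|\}\,\Delta_{I'}-\chi_I|\Delta_{I'}|.
\end{align*}
If the trader is accurate, then $x_I\in\{0,\sgn\Delta_I\}$. If in addition $\chi_I=0$, then $x_I=\sgn(\Delta_I)\one\{U\le|\Delta_I|\}$. So an accurate trader satisfies
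\begin{equation}\label{eq:surrogate}
w_hx_I\Delta_{I'}\ge X_I .
\end{equation}

\begin{lemma}\label{lem:trade}
Condition on everything except the coin and the traders' thresholds, and suppose that $\cG_0$ holds. In each phase, the quantity
\[
G=W\sum_{(I,I')}X_I-(\text{total cost of the traders})
\]
has conditional expectation at least $W\big(\frac Q{4L}-CL^2\big)$. If $\beta=0$, then $G$ itself satisfies this bound with conditional probability at least $1-T^{-3}$.
\end{lemma}

\begin{proof}
By (D3) the nodes and their sums are fixed. Each trader's threshold is marginally uniform on $(0,1]$, and $|\Delta_I|\le1$. Hence
\[
\E X_I\ge w_h\Delta_I\Delta_{I'}-(2u_h+3\eta|\Delta_I|)\,|\Delta_{I'}|.
\]
Let $Q_h$ be the part of $Q$ that comes from level $h$. Expanding the square of each parent's sum gives
\[
Q_{h+1}=Q_h+2\sum_{(I,I')\text{ of level }h}\Delta_I\Delta_{I'} .
\]
Summation by parts therefore yields
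\[
\sum_{(I,I')}w_h\Delta_I\Delta_{I'}=\frac12\sum_{h=0}^{L-1}\Big(1-\frac hL\Big)(Q_{h+1}-Q_h)=\frac1{2L}\sum_{h=1}^LQ_h-\frac{Q_0}2\ \ge\ \frac Q{2L}-Q_0 .
\]
Here $Q_0\le n^2T/W^2\le n^2$. By Cauchy--Schwarz and~\eqref{eq:floor}, the error terms sum to at most $2\sqrt Q+2\eta Q$. By~\eqref{eq:cost}, the expected cost of the traders is at most $W$.

If $\beta=0$, the thresholds are independent. Since $|X_I|\le2|\Delta_{I'}|$, Hoeffding's inequality shows that $\sum X_I$ is within $C\sqrt{LQ}$ of its mean. The Chernoff bound shows that the traders cost at most $CLW$. Both hold with the required probability.

In either case we obtain the lower bound
\[
W\Big(\frac Q{2L}-2\eta Q-C\sqrt{LQ}-CL\Big)\ge W\Big(\frac Q{4L}-CL^2\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\cG$ be the event that $\cG_0$ holds and all traders are accurate. It has probability at least $1-T^{-2}$.

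\paragraph{Regret analysis.} Take the $D_t$ to be point masses. Given the past and all thresholds, the expected cost of round $t$ is at most
\[
\langle p_t,\ell_t\rangle+\frac1M\sum_{\text{current active probes}}s_u-\frac1M\sum_{\text{betting slots }(e,h)}w_h\,x\,z_{e,t}.
\]
Let $\overline\Reg$ be the sum of these conditional expected costs, minus the cost of the best action. By~\eqref{eq:surrogate}, on $\cG$ we have $\overline\Reg\le\sum_jY_j$, where for phase $j$
\[
Y_j=\Base+\frac1M\big(\text{cost of the monitors and counters}\big)-\frac GM .
\]
Both $|\overline\Reg|$ and $|\sum_jY_j|$ are always at most $CT$.

On $\cG_0$, Lemmas~\ref{lem:base}, \ref{lem:counter} and~\ref{lem:trade} bound the conditional expectation of $Y_j$ by
\[
W\Big(C\delta Q+\frac{CL}\delta+CL^2-\frac Q{4LM}\Big)\le W\Big(C_1L^3-\frac Q{8LM}\Big).
\]
Here we fix $c_1$ so that $C\delta\le1/(8LM)$, and this determines a constant $C_1$.

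Every phase but the last has $Q\ge\Lambda/10$. For large $C_2$, its bound is at most $-2C_1L^3W$. The bound for the last phase is at most $C_1L^3W$. If the last phase has a predecessor, the predecessor's scale is half as large, so the two bounds sum to at most zero. The bounds of all phases therefore sum to at most $C_1L^3W_0$, and
\[
\E[\Reg]=\E[\overline\Reg]\le C_1L^3W_0+CT\cdot T^{-2}\le CL^{21}\eps T .
\]

If $\beta=0$, Lemma~\ref{lem:trade} gives the same bounds for the $Y_j$ themselves, except with probability $(L+1)T^{-3}$. By Azuma's inequality, $\Reg\le\overline\Reg+C\sqrt{TL}$ except with probability $T^{-3}$. This proves the high-probability claim.

\paragraph{Replicability analysis.} Consider two runs on arbitrary $D_1,\dots,D_T$. By (D1), they play the same actions unless some report differs. Until the first round in which a report differs, they have the same nodes and flows. Suppose the coin shows tails and both runs satisfy $\cG$. By Lemma~\ref{lem:counter}, the sum of $\Delta_I^2$ over all complete nodes of the first run is at most $\Gamma=CL\Lambda$.

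Fix a probe, identified by its phase, slot and starting round. Let $\mathcal E$ be the event that
\begin{itemize}
\item this probe reports, and all reports of earlier rounds agree; and
\item in the first run, the sum of $\Delta_I^2$ over nodes completed up to and including this round is at most $\Gamma$.
\end{itemize}
Condition on tails and on all randomness of both runs except the threshold $U$ of this probe. By (D2), this determines $\mathcal E$. On $\mathcal E$ it also determines the sum $\Delta$ of the node and, for each class $u$, the two estimates that would result. On $\mathcal E$ these two estimates have the same $\overline\Delta$.

Consider a class $u$ for which the probe is active and both estimates are accurate. The estimates differ by at most $\nu=\eta\rho u\omega(u)<u$. If $|\Delta|<u/2$, both reports are $0$. In general, the reports differ only if $rU$ lies between the estimates for some integer $r\ne0$. For a given $r$, this confines $U$ to an interval of length at most $\nu/|r|$. The integers $r$ that can occur with $U\in(u,2u]$ all have the same sign and lie within a factor $4$ of one another. So the bad thresholds in this class have total length at most $4\nu$.

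For a counter or a trader, the density of $U$ on this class is at most $4u/\omega(u)$. The conditional probability that both estimates are accurate and the reports differ is therefore at most
\[
\sum_{u\le2|\Delta|}16\,\eta\rho\,u^2\le C\eta\rho\,\Delta^2 .
\]
For a monitor it is at most $4\eta\rho\,\one\{|\Delta|\ge\zeta/2\}\le16\,\eta\rho\,\Delta^2/\zeta^2$.

Each node has three probes, so the sum of $\one_{\mathcal E}\Delta^2$ over all probes is at most $3\Gamma$. Consequently
\[
\Pr[\text{the runs differ}]\le\frac\beta2+2T^{-2}+\frac{C\eta\rho\,\Gamma}{\zeta^{2}}.
\]
Since $\Gamma/\zeta^2\le CL^{12}$, the last term is at most $\rho/4$ when $c_3$ is small. The total is then at most $\rho$.\qed

\section{Lower Bounds for Replicable Regret Minimization}\label{sec:lower}

\subsection{A Hard Family Inside Every Game}

\begin{lemma}\label{lem:family}
There is a constant $c_0>0$ with the following property. For every $m>0$ there are an edge $e=(a,b)$, a number $\tau\ge c\,\sigma(m)$, and distributions $D^\theta$, $\theta\in[-1,1]$, that are affine in $\theta$, have a common support, and satisfy the following. Write $\bar\ell(\theta)=\frac12(\ell(a,D^\theta)+\ell(b,D^\theta))$.
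\begin{enumerate}
\item For $i\in\cN_e$, $\ell(i,D^\theta)=\bar\ell(\theta)-\xi_i\tau\theta$, where $|\xi_i|\le1$, $\xi_a=-1$ and $\xi_b=1$.
\item For $i\notin\cN_e$, $\ell(i,D^\theta)\ge\bar\ell(\theta)+c_0$.
\item The score $\partial_\theta\log D^\theta_i(o)$ lies in $[-1,1]$. Its variance is at most $1/m$ for $i\in\cN_e$, and at most $1/(m\tau)$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $e,P,P'$ from the definition of $\sigma(m)$, with $\gamma\ge\sigma(m)/2$, and put $\overline P=(P+P')/2$. The point $y^e$ lies in the relative interior of the bounded set $\cL$. So for a small constant $\kappa>0$, independent of $\overline P$, there is a distribution $D$ with $(1-\kappa)\ell(\cdot,D)+\kappa\ell(\cdot,\overline P)=y^e$. Define
\[
D^\theta=(1-\kappa)D+\kappa\Big(\overline P+\frac\theta4(P-P')\Big),\qquad \tau=\frac{\kappa\gamma}8 .
\]
Then $g_e(D^\theta)=2\tau\theta$, which gives the first claim. At $y^e$, every action outside $\cN_e$ is suboptimal by a constant. Each cost moves by at most $\kappa/4$, so the second claim holds for small $\kappa$.

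Finally, $D_i^\theta\ge\frac\kappa4(P_i+P_i')$ and $\partial_\theta D_i^\theta=\frac\kappa4(P_i-P_i')$. So the score is bounded by $1$, and its variance is at most $d(P_i,P_i')$. The third claim follows from $d_{e,\gamma}(P,P')\le1/m$ and $\tau\le\gamma$.
\end{proof}

Consider a deterministic learner that plays a block of $B$ rounds against iid draws from $D^\theta$. Put $\xi_i=0$ for $i\notin\cN_e$. Let $t^*$ be the first round in which the number of plays outside $\cN_e$ is at least $\tau B/c_0$, and let $t^*=B$ if there is no such round. Define
\[
\Xi=\frac1B\sum_{t\le t^*}\xi_{a_t}\in[-1,1].
\]
The rounds after $t^*$ can gain at most $\tau B$ relative to $\bar\ell$. If there are such rounds, the learner has already paid that much. Hence
\begin{equation}\label{eq:block}
\sum_{t\le B}\big(\bar\ell(\theta)-\ell(a_t,D^\theta)\big)\le\tau B\,\theta\,\Xi .
\end{equation}
The next lemma says that $\Xi$ can respond to $\theta$ only to the extent that it is random.

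\begin{lemma}\label{lem:sensitivity}
Let $f(\theta)=\E_\theta\Xi$ and $\varrho(\theta)=1-\max_\xi\Pr_\theta[\Xi=\xi]$. Then $|f'(\theta)|\le C\sqrt{B/m}$. If $T\ge\max\{B,2\}$, then also
\[
|f'(\theta)|\le CL\big(\sqrt{B/m}+1\big)\varrho(\theta)+T^{-2}.
\]
\end{lemma}

\begin{proof}
The variable $\Xi$ is a function of the signals of the rounds $t<t^*$. Let $S$ be the sum of their scores. Whether $t<t^*$ is known before the signal of round $t$ is drawn. So $S$ is a martingale with increments bounded by $1$, and its conditional variances sum to at most
\[
\frac Bm+\frac{\tau B}{c_0}\cdot\frac1{m\tau}\le\frac{CB}m .
\]
For every constant $\xi$ we have $f'(\theta)=\E_\theta[(\Xi-\xi)S]$. Taking $\xi=0$ and using Cauchy--Schwarz gives the first bound.

For the second, let $\xi$ be the most likely value of $\Xi$. Then $|\Xi-\xi|\le2\cdot\one\{\Xi\ne\xi\}$. We always have $|S|\le T$, and by Freedman's inequality $|S|\le CL(\sqrt{B/m}+1)$ except with probability $T^{-4}$.
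\end{proof}

\begin{lemma}\label{lem:ordinary}
For every integer $B\ge1$, $V(B)\ge cB\sigma(B)$.
\end{lemma}

\begin{proof}
Use the family with $m=C'B$, where $C'$ is large enough that $|f'|\le1/2$. Fix the internal randomness and draw $\theta$ uniformly from $\{-1,1\}$. Then $\E[\theta\Xi]=\frac12(f(1)-f(-1))\le\frac12$. The better of $a$ and $b$ gains $\tau B$ relative to $\bar\ell$. By~\eqref{eq:block} and~\eqref{eq:regular}, the expected regret is at least $\tau B/2\ge cB\sigma(B)$.
\end{proof}

\subsection{Many Blocks}

\begin{theorem}\label{thm:lower}
Let $\rho\le1/100$ and $1\le m\le\rho^2T$. Then
\[
V_\rho^+(T)\ge\frac cL\cdot\frac{T^{3/4}}{\sqrt\rho}\,m^{1/4}\sigma(m).
\]
If also $m\ge\rho^6T$, the same bound holds for $V_\rho(T)$.
\end{theorem}

\begin{proof}
Put $v=(\rho^2T/m)^{1/4}\ge1$, $N=\lceil v^2/100\rceil$ and $B=\lfloor T/N\rfloor$. Let $\lambda=c'/L$ for a small constant $c'$, and take the family of Lemma~\ref{lem:family} for $m$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[-1,1]$. Use $D^{\lambda\theta_k}$ in the $k$th block of $B$ rounds, and $D^0$ in any leftover rounds. It suffices to prove a lower bound of order
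\begin{equation}\label{eq:target}
\lambda\tau B\sqrt N\ \ge\ \frac{c\,T\sigma(m)}{Lv}=\frac cL\cdot\frac{T^{3/4}}{\sqrt\rho}\,m^{1/4}\sigma(m).
\end{equation}

Run an adversarially $\rho$-replicable algorithm twice on this instance. Let $\Xi_k$ be the value of $\Xi$ in block $k$ of the first run, and put $H=|\sum_k\theta_k|$. Compare the first run with the better of $a$ and $b$ under the mean costs. By~\eqref{eq:block},
\begin{equation}\label{eq:reglower}
\Reg\ge\lambda\tau B\Big(H-\sum_k\theta_k\Xi_k\Big)+Z,
\end{equation}
where $Z$ is the difference between realized and mean costs in this comparison. Given the $\theta_k$, it is a martingale, so $\E Z=0$ and $\E|Z|\le\sqrt T$. We have $\E H^2=N/3$ and $\E H^4\le N^2/3$. H\"older's inequality then gives $\E H\ge\sqrt N/3$.

\emph{Replicability limits the drift.} Let $\cF_k$ be generated by the internal randomness, by $\theta_1,\dots,\theta_k$, and by the first $k$ blocks of both runs. Put
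\[
b_k=\E[\theta_k\Xi_k\mid\cF_{k-1}],\qquad S=\sum_k(\theta_k\Xi_k-b_k).
\]
Then $|b_k|\le1$, $\E S=0$ and $\E S^2\le N/3$. Let $A_k\in\cF_{k-1}$ be the event that the runs agree before block $k$.

Given $\cF_{k-1}$, the first run is a deterministic learner in block $k$. Let $f_k$ and $\varrho_k$ be its functions from Lemma~\ref{lem:sensitivity}. Given also $\theta_k$, the two runs are independent in this block. Since $\Xi_k$ is a function of the actions, they disagree in the block with probability at least $\varrho_k(\lambda\theta_k)$. The first disagreement occurs in at most one block, so
\[
\sum_k\E\big[\one_{A_k}\varrho_k(\lambda\theta_k)\big]\le\rho .
\]
Integration by parts gives $b_k=\lambda\,\E\big[\frac{1-\theta_k^2}2f_k'(\lambda\theta_k)\mid\cF_{k-1}\big]$. Moreover $\rho^2B/m\le v^4/N\le CN$. By Lemma~\ref{lem:sensitivity}, for small $c'$,
\begin{equation}\label{eq:drift}
\sum_k\E\big[\one_{A_k}|b_k|\big]\le\lambda\Big(CL\rho\big(\sqrt{B/m}+1\big)+1\Big)\le C\lambda L\sqrt N\le\frac{\sqrt N}{20}.
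\end{equation}

\emph{The positive part of the regret.} Let $A$ be the event that the runs agree throughout. By Cauchy--Schwarz on the complement of $A$, and by~\eqref{eq:drift},
\[
\E\Big[\one_A\Big(H-S-\sum_kb_k\Big)\Big]\ge\frac{\sqrt N}3-2\sqrt{\frac{\rho N}3}-\frac{\sqrt N}{20}\ge\frac{\sqrt N}7 .
\]
Since $\Reg^+\ge\one_A\Reg$, inequality~\eqref{eq:reglower} gives $V_\rho^+(T)\ge\lambda\tau B\sqrt N/7-\sqrt T$. By Lemma~\ref{lem:ordinary} and~\eqref{eq:regular}, also $V_\rho^+(T)\ge V(T)\ge c\sqrt T$. Combining the two bounds gives the order~\eqref{eq:target}.

\emph{The expected regret.} If $m\ge\rho^6T$, then $v\le1/\rho$, and so $\rho\sqrt N\le\rho v/10+\rho\le0.11$. The blocks after a disagreement contribute at most $\rho N$ to $\sum_k\E|b_k|$. Hence
\[
\E\Big[H-S-\sum_kb_k\Big]\ge\frac{\sqrt N}3-\frac{\sqrt N}{20}-\rho N\ge\frac{\sqrt N}7 .
\]
Taking expectations in~\eqref{eq:reglower} finishes the proof.
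\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:upper} with horizon $m\ge4$ and with both $\rho$ and $\beta$ equal to $1/2$. In that case $\eps_\beta\le\sigma(m/64)\le8\sigma(m)$. Together with Lemma~\ref{lem:ordinary}, this gives
\begin{equation}\label{eq:ordinary}
c\,m\,\sigma(m)\le V(m)\le CL^{21}\,m\,\sigma(m)\qquad\text{for all integers }1\le m\le T .
\end{equation}

Now return to the given $\rho$, and let $\beta\in\{0,\rho\}$. Substituting $m=\rho^2Ty^4$ in~\eqref{eq:eps} gives
\[
\eps_\beta T=\frac{T^{3/4}}{\sqrt\rho}\,\sup\big\{m^{1/4}\sigma(m):\ \beta^4\rho^2T\le m\le\rho^2T,\ m>0\big\}.
\]
Restricting $m$ to positive integers changes this by at most a constant factor. Indeed, every real $m\ge1$ in the range is within a factor $2$ of an integer in the range, and~\eqref{eq:regular} applies. If the range contains some $m<1$, it contains $1$, and $m^{1/4}\sigma(m)\le2\le C\sigma(1)$.

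Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give
\[
\frac cL\,\eps_\rho T\le V_\rho(T)\le CL^{21}\eps_\rho T,\qquad \frac cL\,\eps_0T\le V^+_\rho(T)\le CL^{21}\eps_0T,
\]
and the last bound is attained with probability at least $1-1/T$. By~\eqref{eq:ordinary}, $cL^{-21}\Psi\le\eps_\rho T\le C\Psi$ and $cL^{-21}\Psi^+\le\eps_0T\le C\Psi^+$. The theorem follows.\qed

\begin{remark}\label{rem:iid}
For $m=\rho^2T$, the proof of Theorem~\ref{thm:lower} uses a single block, so its inputs are iid. Thus in every game, even iid $\rho$-replicable algorithms have regret $\widetilde\Omega(V(\rho^2T)/\rho^2)$. If $V(T)=\widetilde\Theta(T^\alpha)$ with $\alpha\ge3/4$, Algorithm~\ref{alg} matches this bound while being adversarially replicable.
\end{remark}

\appendix
\section{Standard Inequalities}

Each probability bound below holds with probability at least $1-2e^{-r}$, for any $r>0$.

\paragraph{Freedman's inequality \cite{Fre}.} Let $S$ be a sum of martingale differences bounded by $b$ in absolute value, whose conditional variances sum to at most $v$. Then $|S|\le\sqrt{2vr}+br$.

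\paragraph{The Azuma--Hoeffding inequality.} Let $S$ be a sum of martingale differences bounded in absolute value by constants $b_i$. Then $|S|\le\sqrt{2r\sum_ib_i^2}$.

\paragraph{The Chernoff bound.} Let $S$ be a sum of independent variables with values in $[0,b]$. Then $\frac12\E S-2br\le S\le2\,\E S+2br$. This follows from Freedman's inequality with $v=b\,\E S$.

\paragraph{The minimax theorem \cite{Fan}.} Let $X$ be a compact convex set and $Y$ a convex set. If $f(x,y)$ is convex and continuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:local}}

We work in the affine hull of $\cL$. By the minimality of $\cA_0$, at some point of $\cL$ the action $a$ is strictly better than every other action of $\cA_0$. So there are a constant $\gamma_0>0$ and a nonempty open subset $O$ of the relative interior of $\cL$ on which $a$ is better than each of them by at least $\gamma_0$.

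Suppose $a$ is not optimal at $y$. Consider those sets $\{y':y'_i=y'_a\}$ that are hyperplanes. Two distinct ones intersect in a set of codimension at least two, whose affine span with $y$ has codimension at least one. Choose $y^0\in O$ outside these finitely many spans. Then no point $y^\lambda=(1-\lambda)y^0+\lambda y$ with $0\le\lambda<1$ lies on two distinct hyperplanes.

Let $\lambda\in(0,1)$ be the largest value for which $a$ is optimal at $y^\lambda$. This point lies in the relative interior of $\cL$. Some $b\in\cA_0\setminus\{a\}$ is optimal at $y^\lambda$ and at the points just beyond it on the segment.

Let $i$ be any action that is optimal at $y^\lambda$. The affine function $y'\mapsto y'_i-y'_a$ either vanishes identically or has the same zero set as $y'\mapsto y'_b-y'_a$. So it is $\kappa$ times the latter, for some $\kappa$. Optimality of $a$ at $y^0$ gives $\kappa\ge0$. Optimality of $b$ beyond $y^\lambda$ gives $\kappa\le1$. Thus $i\in\cN_{ab}$. Conversely, every action of $\cN_{ab}$ is optimal at $y^\lambda$. So $(a,b)$ is an edge.

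Since $a$ is optimal at $y^\lambda$, every action $i$ satisfies $\lambda(y_a-y_i)\le1-\lambda$. Since $a$ and $b$ tie there, $\lambda(y_a-y_b)\ge(1-\lambda)\gamma_0$. Hence $y_a-y_i\le(y_a-y_b)/\gamma_0$.\qed

\subsection{Proof of Lemma~\ref{lem:estimator}}

We first show that all $P,P'$ satisfy
\begin{equation}\label{eq:modulus}
g_e(P)-g_e(P')\le s\big(1+m\,d_{e,s}(P,P')\big).
\end{equation}
Let $\gamma$ be the left side, and assume $\gamma>s$. For $s<s'\le\gamma$, contract the pair by the factor $s'/\gamma$. The new difference $s'$ exceeds $\sigma(m)$, so $(s'/\gamma)^2d_{e,s'}(P,P')>1/m$. Letting $s'\downarrow s$ gives $\gamma\le s\sqrt{m\,d_{e,s}(P,P')}$, which implies~\eqref{eq:modulus}.

Write $\widetilde P(i,o)=q_iP_i(o)$. For $|\phi|\le2sm$ and distributions $P,P',P''$, define
\[
f(\phi;P,P',P'')=g_e(P)-g_e(P')-\sum_{i,o}(\widetilde P-\widetilde P')\,\phi+\frac1{4sm}\sum_{i,o}\widetilde P''\phi^2 .
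\]
Given the three distributions, let
\[
\phi=2sm\,\frac{\widetilde P-\widetilde P'}{\widetilde P+\widetilde P'+\widetilde P''},\qquad
d^*=\sum_{i,o}\frac{(\widetilde P-\widetilde P')^2}{\widetilde P+\widetilde P'+\widetilde P''}.
\]
For this $\phi$ we have $f\le g_e(P)-g_e(P')-2smd^*+smd^*$. The pair $\frac13(2P+P'')$, $\frac13(2P'+P'')$ has $d_{e,s}=\frac23d^*$. Applying~\eqref{eq:modulus} to it gives $g_e(P)-g_e(P')\le\frac32s+smd^*$. Hence $f\le\frac32s$.

The functions $\phi$ with $|\phi|\le2sm$ form a compact convex set in the product topology. Since supports are finite, $f$ is continuous in $\phi$. It is convex in $\phi$ and affine in $(P,P',P'')$. By the minimax theorem, a single $\phi$ satisfies $f\le\frac32s$ for all triples.

Taking $P=P'$ gives $\sum\widetilde P''\phi^2\le6s^2m$ for every $P''$. Dropping the last term of $f$ shows that $g_e(P)-\sum\widetilde P\phi$ ranges over an interval of length at most $\frac32s$. Let $\phi_0$ be its midpoint.\qed

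\end{document}
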